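\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\graph}{gr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\sF}{{\mathsf F}}
\newcommand{\sG}{{\mathsf G}}
\newcommand{\sH}{{\mathsf H}}
\newcommand{\sP}{{\mathsf P}}
\newcommand{\sQ}{{\mathsf Q}}
\newcommand{\sL}{{\mathsf L}}
\newcommand{\sB}{{\mathsf B}}
\newcommand{\sM}{{\mathsf M}}
\newcommand{\bE}{{\mathbb E}}
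\newcommand{\bP}{{\mathbb P}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\Hx}{{\mathcal X}}
\newcommand{\Hl}{{\mathcal V}}
\newcommand{\Hy}{{\mathcal Y}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\mC}{{\mathcal C}}
\newcommand{\mcL}{{\mathscr L}}
\newcommand{\ps}[1]{\langle #1\rangle}

\title{A Fully Stochastic Primal-Dual Algorithm that Converges\\
for Ergodic Data with First Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bianchi, Hachem and Salim gave a primal-dual algorithm for composite convex
problems whose functions and linear operator are all expectations. They proved
that its averaged iterates converge for i.i.d.\ data, under fourth moment,
growth and regularity conditions. We add a damping variable to this algorithm
and clip its forward step, with no additional oracle call. Whenever the set of
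saddle points is non empty and bounded, the iterates themselves are then shown
to converge almost surely to this set, for arbitrary stationary ergodic data
with first moments. No mixing, growth or regularity condition is needed, and
subdifferentiation need not commute with expectation. For i.i.d.\ data and
saddle points with $L\log L$ subgradients, the iterates converge to a point,
even if the set is unbounded. We also show that no algorithm can reach the
second conclusion for all the data allowed in the first.
\end{abstract}

\section{Introduction}

Let $\Hx$ and $\Hl$ be Euclidean spaces. This paper is about the problem
\begin{equation}\label{pb}
\min_{x\in\Hx}\ \sF(x)+\sG(x)+\sH(\sL x),
\end{equation}
in which $\sF,\sG,\sH$ are proper, lower semicontinuous and convex, $\sF$ is
finite, and $\sL:\Hx\to\Hl$ is linear. We look for a point of the set $\cS$ of
saddle points of the Lagrangian
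$\sF(x)+\sG(x)-\sH^\star(\lambda)+\ps{\sL x,\lambda}$. The setting is fully
stochastic: $\sF$, $\sG$, the Fenchel conjugate $\sH^\star$ and $\sL$ are the
means of random objects $f$, $g$, $p$ and $L$ under an unknown law $\mu$, which
is seen only through a stream of observations $(\xi_n)$.

Bianchi, Hachem and Salim~\cite{bhs} proposed an algorithm for this setting.
Each iteration uses one observation, one subgradient of $f$, and the proximity
operators of $g$ and $p$. Building on~\cite{bh}, they proved
\cite[Th.~2.1]{bhs} that weighted averages of the iterates converge almost
surely (a.s.) to a point of $\cS$. They assume i.i.d.\ observations, moments of
order at least four, and a linear growth of the subgradients of $f$. For $g$
and $p$, they also assume the interchange of subdifferential and expectation,
the linear regularity of the domains, and bounds on the subgradients and on
the proximity operators. The convergence of the iterates themselves requires a
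further demipositivity condition.

We show that two inexpensive changes make this algorithm converge in the
generality of Birkhoff's ergodic theorem. If the data are stationary and
ergodic with first moments, and if $\cS$ is non empty and bounded, then the
distance from the current iterate to $\cS$ tends to zero a.s. Nothing else is
assumed on the problem. A second statement gives the convergence of the
iterates to a point of $\cS$ for i.i.d.\ data, under conditions that are met by
every problem covered in~\cite{bhs}. Finally, we prove that the gap between
these two statements cannot be closed by any method.

Both changes have a history. The damping variable comes from the saddle flows
of You and Mallada~\cite{ym}. A stochastic version was shown in~\cite{zym} to
converge a.s.\ for a bilinear Lagrangian on compact sets. Clipping is a
classical remedy for fast growth, see~\cite{hjk,mj}. The closest recent
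results that we know of need a conditionally unbiased oracle with second
moments. This is the case for the last-iterate rates of~\cite{zls,ka}, where
the constraint set is deterministic, and for the convergence theorem
of~\cite{mad}, where there is no dual variable and the random subdifferentials
have a common domain. Almost sure constraints are handled in~\cite{fanc} by
assuming a square integrable multiplier. Dependent data have been treated for
linear recursions~\cite{gyorfi}, for continuous vector fields and bounded
iterates~\cite{kc}, and under mixing conditions~\cite{dajj}. Hypotheses as weak
as ours are known to suffice for the epi-convergence of empirical
means~\cite{kw}, but minimizing those requires storing all the observations.

Two difficulties are specific to our setting. First, a random projection can
move the iterate by much more than the step size, in a way that is correlated
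with the future data. Second, the errors coming from ergodic data need not be
summable, so the usual supermartingale proof of boundedness is unavailable.
They are dealt with in Lemmas~\ref{lem:avg} and~\ref{lem:stab} respectively.

Section~\ref{sec:pb} states and discusses the results. They are proven in
Sections~\ref{sec:proof} and~\ref{sec:opt}.

\paragraph*{Some notations.}
We write $\Gamma_0(\Hx)$ for the proper lower semicontinuous convex functions on
$\Hx$, and $\prox_h(x)$ for the minimizer of $h+\|\cdot-x\|^2/2$. The indicator
function and the normal cone of a convex set $\mC$ are $\iota_\mC$ and $N_\mC$.
The graph of an operator $\sM$ is $\graph\sM$. Integration with respect to $\mu$
is written $\bE_\mu$. Finally, $\Pi(z)=z/\max(1,\|z\|)$ is the projection onto
the unit ball.

\section{Problem description and main results}\label{sec:pb}

Let $(\Xi,\mathscr G,\mu)$ be a complete probability space. Let
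$f:\Xi\times\Hx\to\bR$, $g:\Xi\times\Hx\to(-\infty,\infty]$ and
$p:\Xi\times\Hl\to(-\infty,\infty]$ be proper convex normal integrands
\cite[Chap.~14]{rw}, and let $L(s):\Hx\to\Hl$ be a linear map depending
measurably on $s\in\Xi$. Throughout, we assume that these objects have first
moments, in the following sense.
\begin{enumerate}[(M1)]
\item $\bE_\mu\|L\|<\infty$, and $\bE_\mu|f(\cdot,x)|<\infty$ for each
$x\in\Hx$.
\item For some integrable $\kappa\ge0$, we have
$g(s,x)\ge-\kappa(s)(1+\|x\|)$ and $p(s,\lambda)\ge-\kappa(s)(1+\|\lambda\|)$
for all $s,x,\lambda$. Moreover, $g(\cdot,x)$ is integrable for at least one
$x$, and $p(\cdot,\lambda)$ for at least one $\lambda$.
\end{enumerate}
Let $\sF,\sG,\sP,\sL$ be the means of $f,g,p,L$. By Fatou's lemma,
$\sG\in\Gamma_0(\Hx)$ and $\sP\in\Gamma_0(\Hl)$. We set $\sH=\sP^\star$.

On $\Hy=\Hx\times\Hl$, with $z=(x,\lambda)$, define
\[
q(s,z)=g(s,x)+p(s,\lambda),\qquad
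B(s,z)=\begin{bmatrix}\partial f(s,x)+L(s)^T\lambda\\ -L(s)x\end{bmatrix}.
\]
Each $B(s,\cdot)$ is monotone. Let $b$ be a jointly measurable map with
$b(s,z)\in B(s,z)$ for all $(s,z)$, obtained for instance from the least norm
subgradient of $f$. Define $\sQ$ and $\sB$ like $q$ and $B$, with
$\sG,\sP,\sF,\sL$ in place of $g,p,f,L$. The operator $\sM=\sB+\partial\sQ$ is
maximal monotone, being the sum of the subdifferential of a function of
$\Gamma_0(\Hy)$ and of a skew-symmetric linear map. The set of saddle points is
$\cS=\sM^{-1}(0)$.

Let $(\xi_n)_{n\ge1}$ be $\Xi$-valued random variables, each with law $\mu$.
Given deterministic points $z_0,w_0\in\Hy$ and step sizes $\gamma_n$, our
algorithm produces $z_n=(x_n,\lambda_n)$ as follows:
\begin{equation}\label{algo}
\begin{split}
y_n&=(1-\gamma_n)z_{n-1}+\gamma_nw_{n-1},\\
w_n&=(1-\gamma_n)w_{n-1}+\gamma_nz_{n-1},\\
z_n&=\prox_{\gamma_nq(\xi_n,\cdot)}\bigl(y_n-\Pi(\gamma_nb(\xi_n,y_n))\bigr).
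\end{split}
\end{equation}
The proximity operator splits into those of $g$ and $p$. Replacing $y_n$ by
$z_{n-1}$ and $\Pi$ by the identity gives back the algorithm of~\cite{bhs}.
When $\gamma_n=1/(n+1)$, the damping variable $w_n$ is the arithmetic mean of
$w_0,z_0,\dots,z_{n-1}$.

The second part of our theorem needs two more definitions. Let $\Lip_R(s)$ be
the Lipschitz constant of $f(s,\cdot)$ on the ball $\{\|x\|\le R\}$. For
$u\in\Hy$, put
\[
\beta_u(s)=1+\Lip_R(s)+R\|L(s)\|,\qquad\text{with } R=\|u\|+4 .
\]
Then $\beta_u(s)$ bounds the norms of the elements of $B(s,u')$ when
$\|u'-u\|\le3$. It is integrable by~(M1). Indeed, by convexity, $\Lip_R(s)$ is
at most a constant times the sum of the values of $|f(s,\cdot)|$ at the center
and at the vertices of a large cube. Following~\cite{bh}, a
\emph{representation} of $u\in\cS$ is a pair of integrable functions
$(\varphi,\psi)$ such that $\varphi(s)\in B(s,u)$ and
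$\psi(s)\in\partial q(s,u)$ for almost every $s$, and
$\bE_\mu(\varphi+\psi)=0$.

\begin{theorem}\label{th:main}
Assume (M1) and (M2), and let $\gamma_n\in(0,1/2]$ with $\sum_n\gamma_n=\infty$.
\begin{enumerate}[(a)]
\item Let $(\xi_n)$ be stationary and ergodic, and let $(\gamma_n)$ be
nonincreasing with $\sup_nn\gamma_n<\infty$. If $\cS$ is non empty and
bounded, then
\[
\dist\bigl((x_n,\lambda_n),\cS\bigr)\longrightarrow0\quad\text{a.s.}
\]
\item Let $(\xi_n)$ be i.i.d., and let $\cS$ be non empty. Assume that each $u$
in a dense subset of $\cS$ has a representation $(\varphi,\psi)$ for which
$\Lambda=\beta_u+\|\psi\|$ satisfies
\begin{equation}\label{mom}
\sum_n\bE_\mu\min(\gamma_n\Lambda,\gamma_n^2\Lambda^2)<\infty .
\end{equation}
Then $(x_n,\lambda_n)$ converges a.s.\ to an $\cS$-valued random variable. If
$\Lambda\in\mcL^{2r}(\mu)$ for one of these points $u$ and an integer $r\ge1$,
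then also $\sup_n\bE\|(x_n,\lambda_n)\|^{2r}<\infty$.
\end{enumerate}
\end{theorem}

Both convergence statements pass to the weighted averages considered
in~\cite{bhs}, since $\cS$ is convex. Some change in the algorithm is necessary
to obtain them for the iterates: for the noiseless Lagrangian $x\lambda$, the
recursion of~\cite{bhs} gives $\|z_n\|^2=(1+\gamma_n^2)\|z_{n-1}\|^2$, whereas
$\cS=\{0\}$.

We now comment on the hypotheses. In part~(a), the choice $\gamma_n=1/(n+1)$
serves all problems at once. The condition on $\cS$ concerns the mean problem
only. It holds when the saddle point is unique. It also holds when
Problem~\eqref{pb} has a non empty bounded set of solutions and
$0\in\inte(\dom\sH-\sL\dom\sG)$. The domains may be unbounded, no bound on
$\cS$ has to be known, and the saddle points need not have any representation.

Condition~\eqref{mom} holds if $\Lambda\log\Lambda$ is integrable and
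$\gamma_n=O(1/n)$. It also holds if $\Lambda\in\mcL^a(\mu)$ and
$\sum_n\gamma_n^a<\infty$ for some $a\in(1,2]$, because
$\min(t,t^2)\le t^a$. The case $a=2$ contains the setting of
\cite[Th.~2.1]{bhs}. Indeed, Assumption~3 there gives (M2), through the
subgradient inequality, and a square integrable representation of every saddle
point. Together with Assumption~5, it gives the moments of $\beta_u$ needed
for both conclusions of~(b). Assumptions 2, 4, 6, 7 and~8 of that theorem are
thus dropped, as well as the condition $\gamma_{n+1}/\gamma_n\to1$, and linear
growth is replaced by a local moment condition.

One may wish to obtain convergence to a point in~(a), or to allow an unbounded
$\cS$ there. The next proposition shows that neither is possible. A
\emph{method} is any sequence of measurable $\Hy$-valued maps
$\hat z_n=\hat z_n(\xi_1,\dots,\xi_n)$. It may depend on $f,g,p,L$, but not on
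the law of the observations.

\begin{proposition}\label{prop:opt}
Let $\mathscr D$ be either the class of integrable i.i.d.\ sequences with
values in $\bZ$, or the class of stationary ergodic sequences with values in
$\{-1,1\}$. In each case below, let $\cS_t$ be the set of saddle points when
$\bE\xi_1=t$.
\begin{enumerate}[(i)]
\item Take any $\sF,\sG,\sP,\sL$ for which $\cS$ is bounded and contains two
points $u^+\ne u^-$. Write $u^+-u^-=(\theta_1,\theta_2)$, and let
\[
f(s,x)=\sF(x)-s\ps{\theta_1,x},\quad
p(s,\lambda)=\sP(\lambda)-s\ps{\theta_2,\lambda},\quad g=\sG,\quad L=\sL .
\]
Suppose that a method satisfies $\dist(\hat z_n,\cS_t)\to0$ a.s.\ for every
sequence in $\mathscr D$ such that $\cS_t$ is non empty and bounded. Then, for
some sequence in $\mathscr D$ with $t=0$, $(\hat z_n)$ a.s.\ fails to converge.
\item Let $\Hx=\Hl=\bR$, $f(s,x)=x^2/2$, $g=0$, $p(s,\lambda)=s\lambda$ and
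$L(s)=s$. Then $\cS_t$ is never empty, but no method satisfies
$\dist(\hat z_n,\cS_t)\to0$ a.s.\ for every sequence in $\mathscr D$.
\end{enumerate}
\end{proposition}

In these problems, every saddle point has a representation with
$\Lambda(s)=O(1+|s|)$. Hence, in part~(b), no method allows~\eqref{mom} to be
relaxed to the integrability of $\Lambda$. Nor can independence be relaxed to
ergodicity, even for bounded data.

\begin{example}
We return to the Markowitz problem treated in~\cite{bhs}, and add a limit on the
losses. The observation $s\in\Hx$ is a vector of returns, $\Sigma$ is the
probability simplex, and the problem is
\[
\min_{x\in\Sigma}\ \bE\ps{\xi_1,x}^2\quad\text{s.t.}\quad
\bE\ps{\xi_1,x}=c\quad\text{and}\quad\ps{\xi_1,x}\ge-c'\ \text{ a.s.}
\]
Take $f(s,x)=\ps{s,x}^2$, $L(s)=s^T$ and $p(s,\lambda)=c\lambda$, and let
$g(s,\cdot)$ be the indicator of $\{x\in\Sigma:\ps{s,x}\ge-c'\}$. Then
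$\sG=\iota_\mC$, where $\mC$ is the set of portfolios that respect the limit
a.s. If $c\in\inte(\sL\mC)$, then $\cS$ is non empty and bounded.
Theorem~\ref{th:main}(a) therefore applies to any stationary ergodic sequence of
returns with a finite second moment, which is the moment needed for $\sF$ to be
finite.

This problem can escape~\cite{bhs} even for bounded i.i.d.\ returns. Suppose
that $\mu$ has a density and that $\mC\neq\Sigma$. At any $x\in\mC$, the
sampled constraint is a.s.\ inactive, so $\partial g(s,x)=N_\Sigma(x)$ for
almost every $s$. If $x$ is the projection onto $\mC$ of some
$x'\in\Sigma\setminus\mC$, then $x'-x\in N_\mC(x)\setminus N_\Sigma(x)$. Thus
subdifferentiation and expectation do not commute.
\end{example}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Besides the pointwise and $\mcL^1$ ergodic theorems, we use two known facts.
\begin{enumerate}[(K1)]
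\item Let $h$ be a real-valued convex integrand such that $h(\cdot,z)$ is
integrable for all $z$. Then each subgradient of $\bE_\mu h$ at $z$ is the
integral of an integrable selection of $\partial h(\cdot,z)$~\cite{rw82}.
\item For a maximal monotone operator $\sM$ on a Euclidean space, $\sM^{-1}(v)$
is non empty and bounded if and only if $v$ is interior to the range of $\sM$
\cite[Cor.~12.38 and Th.~12.41]{rw}.
\end{enumerate}

In both parts of the theorem, $\gamma_n\to0$. In~(b), this follows
from~\eqref{mom} and $\Lambda\ge1$. Set
\[
D_k(u)=1+\|z_k-u\|^2+\|w_k-u\|^2,\qquad
d_k=\gamma_k\|z_{k-1}-w_{k-1}\|^2+\tfrac12\|z_k-y_k\|^2 .
\]
Let $\tau_n=\gamma_1+\dots+\gamma_n$ and
$m(n,T)=\min\{m:\tau_m\ge\tau_n+T\}$. A \emph{sequence of windows} is a sequence
of pairs of integers $n_j\le m_j$ such that $n_j\to\infty$ and the lengths
$T_j=\tau_{m_j}-\tau_{n_j}$ are bounded. We then write
$I_j=\{n_j+1,\dots,m_j\}$.

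\subsection{Deterministic estimates}

A triple of integrable functions $(\varphi,\psi,e)$ with $e\ge0$ is called
\emph{admissible at $u$} if, for almost every $s$, the value $q(s,u)$ is finite,
$\varphi(s)\in B(s,u)$, and
\begin{equation}\label{adm}
q(s,z)\ge q(s,u)+\ps{\psi(s),z-u}-e(s)\quad\text{for all }z\in\Hy .
\end{equation}
Our first lemma replaces the interchange assumption of~\cite{bhs}. Approximate
rules of this kind are known, see~\cite{ioffe}, and we prove the one we need.

\begin{lemma}\label{lem:approx}
Let $(u,v)\in\graph\sM$ and $\delta>0$. There is a triple admissible at $u$ such
that $\|\bE_\mu(\varphi+\psi)-v\|\le\delta$ and $\bE_\mu e\le\delta$.
\end{lemma}

\begin{proof}
Write $v=v_1+v_2$ with $v_1\in\sB(u)$ and $v_2\in\partial\sQ(u)$. By~(K1),
$v_1=\bE_\mu\varphi$ for an integrable selection $\varphi$ of $B(\cdot,u)$. Since
$\sQ(u)<\infty$, the function $q(\cdot,u)$ is integrable. For $j\ge1$, let
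\[
q_j(s,z)=\inf_{z'}\ \bigl\{q(s,z')+(2\kappa(s)+j)\|z-z'\|\bigr\}.
\]
This function is convex in $z$ and measurable in $s$ \cite[Th.~14.37]{rw}.
By~(M2), the expression in braces is at least
$-2\kappa(s)(1+\|z\|)+j\|z-z'\|$. Hence $q_j\uparrow q$ by lower
semicontinuity, and
\[
-2\kappa(s)(1+\|z\|)\le q_j(s,z)\le q(s,u)+(2\kappa(s)+j)\|z-u\| .
\]
So $\sQ_j=\bE_\mu q_j$ is finite and convex, and $\sQ_j\uparrow\sQ$. Let $u_j$
minimize $\sQ_j(z)-\ps{v_2,z-u}+\|z-u\|^2/2$. For $i\le j$,
\[
\sQ_i(u_j)-\ps{v_2,u_j-u}+\|u_j-u\|^2/2\le\sQ(u).
\]
Taking $i=1$ shows that $(u_j)$ is bounded. Letting $j\to\infty$ along a
subsequence and then $i\to\infty$, we see that each cluster point $u'$ satisfies
$\sQ(u')-\ps{v_2,u'-u}+\|u'-u\|^2/2\le\sQ(u)$. As $v_2\in\partial\sQ(u)$, this
forces $u'=u$. Thus $u_j\to u$, and
$\liminf_j\sQ_j(u_j)\ge\sup_i\sQ_i(u)=\sQ(u)$.

By optimality and~(K1), $v_2+u-u_j=\bE_\mu\psi_j$ for an integrable selection
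$\psi_j$ of $\partial q_j(\cdot,u_j)$. Since $q\ge q_j$, inequality~\eqref{adm}
holds for $\psi_j$ and
\[
e_j(s)=q(s,u)-q_j(s,u_j)-\ps{\psi_j(s),u-u_j}\ge0 .
\]
Finally, $\bE_\mu e_j=\sQ(u)-\sQ_j(u_j)+o(1)\to0$. Any large $j$ gives the
result.
\end{proof}

The next lemma shows that, after clipping, the forward step obeys the estimate
that a linear growth condition would give.

\begin{lemma}\label{lem:step}
Let $(\varphi,\psi,e)$ be admissible at $u$, and set
$a_k(u)=160\gamma_k^2\beta_u(\xi_k)^2$. Almost surely, for all $k\ge1$,
\begin{equation}\label{step}
\begin{split}
D_k(u)+d_k\le{}&(1+a_k(u))D_{k-1}(u)
-2\gamma_k\ps{(\varphi+\psi)(\xi_k),y_k-u}\\
&+2\gamma_ke(\xi_k)+4\gamma_k^2\|\psi(\xi_k)\|^2 .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The first two lines of~\eqref{algo} give
\begin{equation}\label{mix}
1+\|y_k-u\|^2+\|w_k-u\|^2
=D_{k-1}(u)-2\gamma_k(1-\gamma_k)\|z_{k-1}-w_{k-1}\|^2 .
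\end{equation}
We now drop the index $k$ and the argument $\xi_k$. Write $b=b(y)$,
$\Delta=\Pi(\gamma b)$ and $t=\gamma\beta_u(3+\|y-u\|)$. We claim that
\begin{equation}\label{clip}
\Theta:=4\|\Delta\|^2-2\ps{\Delta-\gamma\varphi,y-u}\le16t^2 .
\end{equation}
Let $u'=u+3b/\|b\|$, or $u'=u$ if $b=0$. By monotonicity,
\[
\ps{b,y-u}=3\|b\|+\ps{b,y-u'}\ge3\|b\|+\ps{b(u'),y-u'}\ge3\|b\|-t/\gamma .
\]
Since $\Delta$ is $\gamma b$ times a number in $(0,1]$, we get
$\ps{\Delta,y-u}\ge3\|\Delta\|-t$. Together with $\|\Delta\|\le1$ and
$\|\varphi\|\le\beta_u$, this yields $\Theta\le4t-2\|\Delta\|$.
So~\eqref{clip} holds if $\|\Delta\|\ge2t$ or if $t\ge1/2$. In the remaining
case, $\|\Delta\|<2t<1$, so that $\Delta=\gamma b$. Monotonicity then gives
$\Theta\le4\|\Delta\|^2\le16t^2$, which proves the claim.

Next, $y-\Delta-z\in\gamma\partial q(z)$. By~\eqref{adm},
\[
\ps{y-\Delta-z,z-u}\ge\gamma(q(z)-q(u))\ge\gamma\ps{\psi,z-u}-\gamma e,
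\]
and consequently
\[
\|z-u\|^2+\|z-y\|^2\le\|y-u\|^2-2\ps{\Delta+\gamma\psi,z-u}+2\gamma e .
\]
Using
$-2\ps{\Delta+\gamma\psi,z-y}\le\frac12\|z-y\|^2+4\|\Delta\|^2
+4\gamma^2\|\psi\|^2$, we obtain
\[
\|z-u\|^2+\tfrac12\|z-y\|^2\le\|y-u\|^2-2\gamma\ps{\varphi+\psi,y-u}
+\Theta+2\gamma e+4\gamma^2\|\psi\|^2 .
\]
By~\eqref{clip} and~\eqref{mix},
$\Theta\le a_k(u)(1+\|y-u\|^2)\le a_k(u)D_{k-1}(u)$. It remains to
add~\eqref{mix} and to use $2(1-\gamma_k)\ge1$.
\end{proof}

The damping is used through the following observation. For a window with
$T_j>0$, let $\sigma_j=\sum_{k\in I_j}\gamma_k\|z_{k-1}-w_{k-1}\|$.
By~\eqref{algo}, $\|w_k-w_{n_j}\|\le\sigma_j$ for $n_j\le k\le m_j$, and
$\|y_k-w_{k-1}\|\le\|z_{k-1}-w_{k-1}\|$. With the Cauchy--Schwarz inequality,
this gives
\begin{equation}\label{W1}
\sigma_j^2\le T_j\sum_{k\in I_j}d_k,\qquad
\Bigl\|\sum_{k\in I_j}\gamma_ky_k-T_jw_{n_j}\Bigr\|\le(1+T_j)\sigma_j .
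\end{equation}
Moreover, there is an index $l_j\in[n_j,m_j)$ such that
\begin{equation}\label{W2}
\|z_{l_j}-w_{l_j}\|\le\sigma_j/T_j,\qquad\|w_{l_j}-w_{n_j}\|\le\sigma_j .
\end{equation}

\begin{lemma}\label{lem:id}
Fix a realization for which $(z_n,w_n)$ is bounded, and a dense subset $\Gamma$
of $\graph\sM$. Let $n_j\to\infty$ and $w_{n_j}\to w$. Suppose that for every
integer $T\ge1$ and every $(u,v)\in\Gamma$, the windows $(n_j,m(n_j,T))$ satisfy
\[
\sum_{k\in I_j}d_k\to0\quad\text{and}\quad
\limsup_j\sum_{k\in I_j}\gamma_k\ps{v,y_k-u}\le\sup_nD_n(u).
\]
Then $w\in\cS$, and $(z_{l_j},w_{l_j})\to(w,w)$ for some
$l_j\in[n_j,m(n_j,1))$.
\end{lemma}

\begin{proof}
We have $T_j\to T$, and $\sigma_j\to0$ by~\eqref{W1}. Using~\eqref{W1} again, we
get $T\ps{v,w-u}\le\sup_nD_n(u)$. Letting $T\to\infty$ shows that
$\ps{v,u-w}\ge0$ on $\Gamma$, hence on $\graph\sM$. By maximality, $0\in\sM(w)$.
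The last assertion follows from~\eqref{W2} with $T=1$.
\end{proof}

\subsection{Ergodic data: proof of part (a)}

Let $X_k=\Phi(\xi_k,\dots,\xi_{k+K})$ be real and integrable, for some fixed $K$
and $\Phi$. Then, with probability one,
\begin{equation}\label{erg}
\sum_k\gamma_k^2X_k^2<\infty,\quad\text{and}\quad
\sum_{k\in I_j}\gamma_k(X_k-\bE X_1)\to0
\ \text{ for every sequence of windows.}
\end{equation}
To see this, let $c=\sup_nn\gamma_n$. We have
$\sum_k\min(1,\gamma_k^2x^2)\le\int_0^\infty\min(1,c^2x^2/t^2)\,dt=2c|x|$.
Thus $\sum_k\min(1,\gamma_k^2X_k^2)$ has a finite mean, which gives the first
assertion. For the second, let $S_k=\sum_{i\le k}(X_i-\bE X_1)$. Since
$(\gamma_k)$ is nonincreasing, a summation by parts bounds the absolute value of
the sum by $(T_j+2c)\sup_{k\ge n_j}|S_k|/k$. This tends to zero by the ergodic
theorem.

The next lemma extends~\eqref{erg} to weights $h_k$ that may depend on the whole
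sequence of observations. Only the sum of their squared increments has to be
controlled, and this is the quantity that~\eqref{step} provides.

\begin{lemma}\label{lem:avg}
Let $\zeta:\Xi\to\Hy$ be integrable and centered. With probability one, for
every sequence of windows there are numbers $\varepsilon_j\to0$ such that, for
all vectors $h_k\in\Hy$,
\[
\Bigl|\sum_{k\in I_j}\gamma_k\ps{\zeta(\xi_k),h_k}\Bigr|
\le\varepsilon_j\Bigl[\max_{k\in I_j}\|h_k\|
+\Bigl(\sum_{k=n_j+2}^{m_j}\|h_k-h_{k-1}\|^2\Bigr)^{1/2}\Bigr].
\]
\end{lemma}

\begin{proof}
Empty windows can be ignored. Let $\varepsilon_j$ be the supremum of the left
hand side over the $(h_k)$ for which the bracket is at most $1$. As in the
classical proof of the mean ergodic theorem, we write $\zeta(\xi_k)$ as a
coboundary plus a small term. For $K\ge1$, set
\[
\bar\zeta_k=\frac1K\sum_{i=0}^{K-1}\zeta(\xi_{k+i}),\qquad
\chi_k=\sum_{i=0}^{K-1}\Bigl(1-\frac{i+1}K\Bigr)\zeta(\xi_{k+i}),
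\]
so that $\zeta(\xi_k)=\bar\zeta_k+\chi_k-\chi_{k+1}$. Sum by parts, and use
\[
\gamma_kh_k-\gamma_{k-1}h_{k-1}
=\gamma_k(h_k-h_{k-1})-(\gamma_{k-1}-\gamma_k)h_{k-1}.
\]
The Cauchy--Schwarz inequality then gives
\begin{align*}
\varepsilon_j\le{}&\sum_{k\in I_j}\gamma_k\|\bar\zeta_k\|
+\gamma_{n_j+1}\|\chi_{n_j+1}\|+\gamma_{m_j}\|\chi_{m_j+1}\|\\
&+\Bigl(\sum_{k\ge n_j+2}\gamma_k^2\|\chi_k\|^2\Bigr)^{1/2}
+\sum_{k\ge n_j+2}(\gamma_{k-1}-\gamma_k)\|\chi_k\| .
\end{align*}
The last term is the tail of a series with finite mean. The three preceding
terms tend to zero by the first assertion of~\eqref{erg}. By the second,
$\limsup_j\varepsilon_j\le\bE\|\bar\zeta_1\|\,\sup_jT_j$. This holds for all $K$
on a single event of probability one, which does not depend on the windows.
Finally, $\bE\|\bar\zeta_1\|\to0$ as $K\to\infty$ by the $\mcL^1$ ergodic
theorem.
\end{proof}

We deduce a discrete form of the integral inequality that describes the
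solutions of monotone differential inclusions~\cite{brezis}. Write
$D_k=D_k(0)$.

\begin{lemma}\label{lem:win}
Let $(u,v)\in\graph\sM$. With probability one, $\sum_ka_k(u)<\infty$, and every
sequence of windows satisfies
\begin{equation}\label{win}
\begin{split}
D_{m_j}(u)-D_{n_j}(u)+\frac12\sum_{k\in I_j}d_k
&+2\sum_{k\in I_j}\gamma_k\ps{v,y_k-u}\\
&\le\sum_{k\in I_j}a_k(u)D_{k-1}(u)+o(R_j),
\end{split}
\end{equation}
where $R_j=\max_{n_j\le k\le m_j}\sqrt{D_k}\ge1$.
\end{lemma}

\begin{proof}
The summability follows from~\eqref{erg}. Given $\delta>0$, take the triple of
Lemma~\ref{lem:approx}, and sum~\eqref{step} over $I_j$. Let
$\zeta=\varphi+\psi-\bE_\mu(\varphi+\psi)$ and $h_k=y_k-u$. For $k\in I_j$, we
have $\|h_k\|\le(1+\|u\|)R_j$. Also,
\[
h_k-h_{k-1}=(z_{k-1}-y_{k-1})+\gamma_k(w_{k-1}-z_{k-1}),
\]
whence $\sum_{k=n_j+2}^{m_j}\|h_k-h_{k-1}\|^2\le4\sum_{k\in I_j}d_k$. By
Lemma~\ref{lem:avg} and the inequality
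$4\varepsilon\sqrt x\le x/2+8\varepsilon^2$,
\[
2\Bigl|\sum_{k\in I_j}\gamma_k\ps{\zeta(\xi_k),h_k}\Bigr|
\le\frac12\sum_{k\in I_j}d_k+o(R_j).
\]
Replacing $\bE_\mu(\varphi+\psi)$ by $v$ costs at most
$2\delta T_j(1+\|u\|)R_j$. By~\eqref{erg}, the last two terms of~\eqref{step}
contribute at most $2\delta T_j+o(1)$. Thus~\eqref{win} holds with the
additional term $2\delta T_j(2+\|u\|)R_j$ on the right. Since $a_k(u)$ does not
depend on $\delta$, the lemma follows by letting $\delta\to0$ along a sequence.
\end{proof}

\begin{lemma}\label{lem:stab}
The sequence $(z_n,w_n)$ is a.s.\ bounded.
\end{lemma}

\begin{proof}
By~(K2), the range of $\sM$ is a neighborhood of $0$. We can therefore choose
$\rho>0$ and finitely many $(u_i,v_i)\in\graph\sM$ such that
$\max_i\ps{v_i,z}\ge\rho\|z\|$ for all $z$. There is $c_0>0$, depending only on
the $u_i$, such that
\begin{equation}\label{shift}
|D_k(u_i)-D_k|\le c_0\sqrt{D_k}\le c_0D_k .
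\end{equation}
Fix a realization for which Lemma~\ref{lem:win} holds for all these pairs. Put
$\alpha_k=(1+c_0)\max_ia_k(u_i)$ and $\pi_n=\prod_{k\le n}(1+\alpha_k)$. The
sequence $(\pi_n)$ is nondecreasing and bounded.

Suppose that $(D_n)$ is unbounded. The record times of $D_n/\pi_n$ provide
indices $m_j\to\infty$ such that $D_{m_j}\to\infty$ and
$D_k/\pi_k\le D_{m_j}/\pi_{m_j}$ for all $k\le m_j$. Choose $n_j$ so that
$T_j\to T:=2c_0/\rho$. Then $R_j^2=D_{m_j}$, and for every $i$,
\[
\sum_{k\in I_j}a_k(u_i)D_{k-1}(u_i)
\le\frac{D_{m_j}}{\pi_{m_j}}\sum_{k\in I_j}\alpha_k\pi_{k-1}
=\frac{D_{m_j}}{\pi_{m_j}}(\pi_{m_j}-\pi_{n_j})\le D_{m_j}-D_{n_j}.
\]
Insert this bound in~\eqref{win}, use~\eqref{shift}, and take the maximum over
$i$. Since $R_j\to\infty$, we get
\[
\frac12\sum_{k\in I_j}d_k+2\rho\Bigl\|\sum_{k\in I_j}\gamma_ky_k\Bigr\|
\le2c_0R_j+o(R_j).
\]
By~\eqref{W1}, it follows first that $\sigma_j=O(\sqrt{R_j})$, and then, from
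the choice of $T$, that $\|w_{n_j}\|\le R_j/2+o(R_j)$. The indices $l_j$
of~\eqref{W2} therefore satisfy $D_{l_j}\le R_j^2/2+o(R_j^2)$.

Now apply~\eqref{win} to $(u_1,v_1)$ and the windows $(l_j,m_j)$, for which
$R_j$ is unchanged. With~\eqref{shift}, this gives
\[
R_j^2=D_{m_j}\le D_{l_j}+R_j^2\sum_{k>l_j}\alpha_k+O(R_j)
\le R_j^2/2+o(R_j^2),
\]
a contradiction.
\end{proof}

We can now prove~(a). Fix a realization for which $(z_n,w_n)$ is bounded and
Lemma~\ref{lem:win} holds on a countable dense subset of $\graph\sM$. For
$(u,v)$ in this subset and every sequence of windows,
\begin{equation}\label{star}
\limsup_j\Bigl[D_{m_j}(u)-D_{n_j}(u)+\frac12\sum_{k\in I_j}d_k
+2\sum_{k\in I_j}\gamma_k\ps{v,y_k-u}\Bigr]\le0 .
\end{equation}
The bracket is locally Lipschitz in $(u,v)$, uniformly in $j$, so~\eqref{star}
holds on all of $\graph\sM$. Let $V_n=\min_{u\in\cS}D_n(u)-1$ and
$\varepsilon>0$. We claim that there is $T$ such that, for all large $n$, some
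$l\in[n,m(n,T)]$ satisfies $V_l<\varepsilon$.

Take $u_\star\in\cS$ and $C=\sup_nD_n(u_\star)$. By~\eqref{star} at
$(u_\star,0)$, we have $\limsup_n\sum_{k=n+1}^{m(n,T)}d_k\le2C$ for every $T$.
If the claim fails, then for each $j$ there is $n'_j\ge j$ such that, on the
window from $n'_j$ to $m(n'_j,j(j+1))$, we have $V\ge\varepsilon$ and the $d_k$
sum to at most $3C$. This window contains $j$ consecutive windows of the form
$(n,m(n,j))$. On one of them, starting at $n_j$ say, the $d_k$ sum to at most
$3C/j$. Pass to a subsequence along which $w_{n_j}$ converges. By~\eqref{star},
Lemma~\ref{lem:id} applies, and it gives $V_{l_j}\to0$ for some indices $l_j$ in
these windows. This contradiction proves the claim.

Finally, let $m_j\to\infty$ be such that $V_{m_j}\to\limsup_nV_n$. By the claim,
for large $j$ there is $n_j\le m_j$ with $\tau_{m_j}-\tau_{n_j}\le T+1$ and
$V_{n_j}<\varepsilon$. Along a subsequence, the minimizers defining $V_{n_j}$
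converge to some $u\in\cS$. Then~\eqref{star} at $(u,0)$ gives
\[
\limsup_nV_n\le\limsup_jD_{m_j}(u)-1\le\limsup_jD_{n_j}(u)-1\le\varepsilon .
\]
Since $\dist(z_n,\cS)^2\le V_n$ and $\varepsilon$ is arbitrary, part~(a) is
proven.

\subsection{Independent data: proof of part (b)}

Let $\mathscr F_k=\sigma(\xi_1,\dots,\xi_k)$, and note that $y_k$ is
$\mathscr F_{k-1}$-measurable. For an integrable $\Lambda\ge0$, set
$\omega_k(\Lambda)=\bE_\mu\min(\gamma_k\Lambda,\gamma_k^2\Lambda^2)$. Let
$\zeta$ be centered with $\|\zeta\|\le\Lambda$, and let $h_k$ be
$\mathscr F_{k-1}$-measurable with $\|h_k\|\le1$. Split $\zeta$ according to
whether $\gamma_k\Lambda\le1$ or not, and center both parts. This writes
$\gamma_k\ps{\zeta(\xi_k),h_k}$ as a sum $U_k+U'_k$ of two martingale
increments, and
\begin{equation}\label{trunc}
\bE U_k^2\le\omega_k(\Lambda),\qquad\bE|U'_k|\le2\omega_k(\Lambda),\qquad
\bE\min(1,\gamma_k^2\Lambda(\xi_k)^2)\le\omega_k(\Lambda).
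\end{equation}

\paragraph*{Convergence of the distances.}
Let $u,\varphi,\psi,\Lambda$ be as in~(b). The triple $(\varphi,\psi,0)$ is
admissible at $u$, so~\eqref{step} gives $D_k(u)+d_k\le D_{k-1}(u)(1+Y_k)$, where
\[
Y_k=-2\gamma_k\Bigl\langle(\varphi+\psi)(\xi_k),\frac{y_k-u}{D_{k-1}(u)}
\Bigr\rangle+160\gamma_k^2\Lambda(\xi_k)^2 .
\]
By~\eqref{mom} and~\eqref{trunc}, the series $\sum_kY_k$ converges a.s. Taking
logarithms, we see that
\[
\log D_n(u)+\sum_{k\le n}\log\bigl(1+d_k/D_k(u)\bigr)-\sum_{k\le n}Y_k
\]
is nonincreasing in $n$. Its first two terms are nonnegative, and the second is
nondecreasing. Hence, a.s., $D_n(u)$ converges, $(z_n,w_n)$ is bounded, and
$\sum_kd_k<\infty$. Applying this to a countable dense set of such points $u$,
we obtain that a.s., $D_n(u)$ converges for all $u\in\cS$.

If $\Lambda\in\mcL^{2r}(\mu)$, expand $(1+Y_k)^r$. The term of first order in
$\gamma_k$ is conditionally centered. The other nonconstant terms are bounded by
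multiples of $(\gamma_k\Lambda(\xi_k))^i$ with $2\le i\le2r$. Thus
$\bE D_k(u)^r\le(1+C\gamma_k^2)\bE D_{k-1}(u)^r$ for a constant $C$.
As~\eqref{mom} implies $\sum_k\gamma_k^2<\infty$, the moment bound follows.

\paragraph*{Existence of a cluster point in $\cS$.}
Fix $(u,v)\in\graph\sM$ and an integer $T\ge1$. In this paragraph, sums run over
$n<k\le m(n,T)$. Let $W_n$ be the positive part of
$2\sum_k\gamma_k\ps{v,y_k-u}-D_n(u)$. We show that $W_n\to0$ in probability.

Take the triple of Lemma~\ref{lem:approx}. Let
$\zeta=\varphi+\psi-\bE_\mu(\varphi+\psi)$ and
$\Lambda'=\beta_u+\|\psi\|+\|\zeta\|$, which is integrable. For $R\ge1$, let
$h_k=\Pi((y_k-u)/R)$. On the event $\Omega_R=\{\sup_lD_l(u)\le R^2\}$,
summing~\eqref{step} gives
\[
W_n\le2R\Bigl|\sum_k\gamma_k\ps{\zeta(\xi_k),h_k}\Bigr|
+160R^2\sum_k\gamma_k^2\Lambda'(\xi_k)^2
+2\sum_k\gamma_k(e(\xi_k)+\delta R).
\]
By dominated convergence,
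\[
\sum_k\omega_k(\Lambda')\le
(T+1)\,\bE_\mu\Bigl[\Lambda'\min\bigl(1,\Lambda'\sup_{l>n}\gamma_l\bigr)\Bigr]
\longrightarrow0 .
\]
By~\eqref{trunc}, the first two terms in the bound on $W_n$ therefore tend to
zero in probability. The third has mean at most $2\delta(T+1)(1+R)$. So, for
$\varepsilon>0$,
\[
\limsup_n\bP(W_n>\varepsilon)\le\bP(\Omega_R^c)+4\delta(T+1)(1+R)/\varepsilon .
\]
Letting $\delta\to0$ and then $R\to\infty$ proves the assertion.

A diagonal extraction gives a deterministic sequence $n_j\to\infty$ along which
$W_{n_j}\to0$ a.s., for every $T$ and every $(u,v)$ in a countable dense subset
of $\graph\sM$. For almost every realization, Lemma~\ref{lem:id} then applies
along a further subsequence on which $w_{n_j}$ converges. It provides $w\in\cS$
such that $\liminf_nD_n(w)=1$. Since $D_n(w)$ converges, $z_n\to w$. This
completes the proof of Theorem~\ref{th:main}.

\section{Proof of Proposition~\ref{prop:opt}}\label{sec:opt}

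The proof is a category argument. It is inspired by the work of Dembo and
Peres~\cite{dp} on tests for the mean that make finitely many errors.

For a signed measure $\nu$ on $\bZ\setminus\{0\}$, let
$\|\nu\|_1=\sum_i|\nu_i|$ and $\|\nu\|_*=\sum_i|i||\nu_i|$. Let $\mathcal P$ be
the set of probability measures with $\|\nu\|_*<\infty$, and let $\bar\nu$ be
the mean of $\nu$. The set $\mathcal P_0=\{\nu\in\mathcal P:\bar\nu=0\}$ is non
empty and complete for $\|\cdot\|_*$.

We attach to each $\nu\in\mathcal P$ a law $\bP_\nu$ in the class $\mathscr D$.
For the first class, the $\xi_n$ are i.i.d.\ with law $\nu$, so that
$t=\bar\nu$. For the second, consider the Markov chain on $\bZ\setminus\{0\}$
that moves one unit towards $0$ from each state $i$ with $|i|>1$, and jumps from
$\pm1$ to a fresh sample of $\nu$. It has the invariant law
\[
\pi_\nu(\pm i)=\|\nu\|_*^{-1}\sum_{l\ge i}\nu_{\pm l},\qquad i\ge1,
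\]
and it is irreducible on the support of $\pi_\nu$. Its stationary version is
thus ergodic. We let $\xi_n$ be its sign, so that $t=\bar\nu/\|\nu\|_*$. Since
$\|\nu\|_*\ge1$, we have $\|\pi_\nu-\pi_{\nu'}\|_1\le2\|\nu-\nu'\|_*$. For both
classes, a coupling shows that every event $A$ determined by
$\xi_1,\dots,\xi_n$ satisfies
\begin{equation}\label{tv}
|\bP_\nu(A)-\bP_{\nu'}(A)|\le\|\nu-\nu'\|_*+n\|\nu-\nu'\|_1 .
\end{equation}

\begin{lemma}\label{lem:baire}
Let $O\subset\Hy$ be a Borel set and $\eta\in\{-1,1\}$. Suppose that
$\bP_\nu(\hat z_n\in O)\to1$ whenever $\eta\bar\nu$ is positive and small
enough. Then, for all $\nu$ in a dense $G_\delta$ subset of $\mathcal P_0$, we
have $\hat z_n\in O$ infinitely often, $\bP_\nu$-a.s.
\end{lemma}

\begin{proof}
Let $\mathcal U_j$ be the set of $\nu\in\mathcal P_0$ such that
$\bP_\nu(\hat z_n\in O)>1-1/j$ for some $n\ge j$. It is open by~\eqref{tv}. To
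see that it is dense, take $\nu\in\mathcal P_0$ and a small $\varepsilon>0$. The
law $\nu'=(1-\varepsilon)\nu+\varepsilon\delta_\eta$ has mean $\eta\varepsilon$,
so $\bP_{\nu'}(\hat z_n\in O)>1-\varepsilon$ for some $n\ge j$. For an integer
$K\ge1$, the law
\[
\nu''=\frac{K\nu'+\varepsilon\delta_{-\eta K}}{K+\varepsilon}
\]
is centered. As $K\to\infty$, we have $\|\nu''-\nu'\|_1\to0$ and
$\limsup\|\nu''-\nu'\|_*\le\varepsilon$. For large $K$, it follows that
$\bP_{\nu''}(\hat z_n\in O)>1-3\varepsilon$ and
$\|\nu''-\nu\|_*\le\varepsilon(\|\nu\|_*+3)$. This proves the density. By
Baire's theorem, $\bigcap_j\mathcal U_j$ is a dense $G_\delta$. On this set,
$\limsup_n\bP_\nu(\hat z_n\in O)=1$, which implies the conclusion.
\end{proof}

For~(i), let $\theta=u^+-u^-$. Then $\cS_t=\sM^{-1}(t\theta)$, which is non
empty and bounded for small $|t|$ by~(K2). Let $z\in\cS_t$. Monotonicity gives
$\ps{\theta,z-u^+}\ge0$ if $t>0$, and $\ps{\theta,z-u^-}\le0$ if $t<0$. Thus
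Lemma~\ref{lem:baire} applies, with $\eta=1$ and $\eta=-1$ respectively, to
\[
O_+=\bigl\{z:\ps{\theta,z-u^-}>\tfrac23\|\theta\|^2\bigr\}\quad\text{and}\quad
O_-=\bigl\{z:\ps{\theta,z-u^-}<\tfrac13\|\theta\|^2\bigr\}.
\]
The two dense $G_\delta$ sets intersect. For $\nu$ in their intersection,
$(\hat z_n)$ a.s.\ visits both $O_+$ and $O_-$ infinitely often, so it does not
converge.

For~(ii), we have $\cS_t=\{(1,-1/t)\}$ if $t\ne0$, and $\cS_0=\{0\}\times\bR$.
If a method succeeds whenever $t\ne0$, then Lemma~\ref{lem:baire} applies to
$O=\{(x,\lambda):x>1/2\}$. For some centered $\nu$, we then have
$\dist(\hat z_n,\cS_0)>1/2$ infinitely often, a.s. The proposition is proven.

\begin{remark}
Among nonincreasing step sizes, the condition $\sup_nn\gamma_n<\infty$ is
necessary for Theorem~\ref{th:main}(a), even with i.i.d.\ data. Suppose that
$n_j\gamma_{n_j}\ge2^j$ for $j\ge1$. Let $\mu$ put the mass
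$2^{-j}\gamma_{n_j}$ at $1/\gamma_{n_j}$ for each $j$, and the remaining mass
at $0$. Then $\bE\xi_1=1$ and
$\sum_n\bP(\gamma_n\xi_n\ge1)\ge\sum_jn_j2^{-j}\gamma_{n_j}=\infty$. Almost
surely, $\gamma_n\xi_n$ is thus infinitely often at least $1$, and infinitely
often $0$. Take $f=0$, $L=0$, $g(s,x)=x^2/2+sx$ and $p(s,\lambda)=\lambda^2/2$,
so that $\cS$ is a singleton. If $(z_n)$ converged, then $(w_n)$ and $(y_n)$
would converge, and so would $\gamma_n\xi_n$ by~\eqref{algo}. Hence $(z_n)$
a.s.\ fails to converge.
\end{remark}

\end{document}
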